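# A SHORT PROOF OF THE KARUNAMUNI–MEHRA BIAS BOUND FOR KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f(x)$ be the symmetrized kernel estimator of a continuous density $f$, with bandwidth $h$ and a kernel of order $r$ vanishing off $(0,1)$. Using semi-groups of operators, Karunamuni and Mehra (1991) bounded its bias in terms of $r$-th difference quotients of $f$ on grids through $x$. We give a short proof of their bound, with the same constant, by averaging a step function $r$ times and applying Taylor's formula. Two of their four conditions turn out to be unnecessary. The bound holds whenever $h$ is at most the length of the interval on which the quotients are measured; a restriction of this kind is implicit in the original proof, and we show that it cannot be omitted. In the same range of $h$, their variance bound is recovered with an extra factor $1/2$.

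*Key words and phrases*: Kernel density estimation, bias, mean square error, finite differences, Steklov means, B-splines.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the real line, and consider the estimator

$$
\hat f(x)=\frac1{2nh}\sum_{i=1}^n\left\{K_0\left(\frac{x-X_i}{h}\right)+K_0\left(\frac{X_i-x}{h}\right)\right\},\qquad h>0. \tag{1.1}
$$

Throughout, $K_0$ is an integrable kernel that vanishes off $(0,1)$ and is of order $r\ge1$. Of the last property we use only

$$
\int_0^1K_0(t)\,dt=1,\qquad \int_0^1t^jK_0(t)\,dt=0\quad(1\le j<r). \tag{1.2}
$$

For smooth $f$, a bias of order $h^r$ follows from (1.2) and a Taylor expansion about $x$ (see, e.g., Parzen (1962)). Weaker forms of smoothness have also been studied: Mynbaev and Martins-Filho (2010) use global Lipschitz conditions with specially constructed kernels, and Kabgani and Lotfian (2026) treat second-order kernels when $f'$ is Lipschitz. The following densities are not differentiable even once at the origin.

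*Example 1.1.* The double exponential density $f(y)=\frac12e^{-|y|}$.

*Example 1.2.* The triangular density $f(y)=\max(1-|y|,0)$.

With such examples in view, Karunamuni and Mehra (1991), henceforth KM, proved an explicit $O(h^r)$ bias bound under four conditions on the difference quotients of $f$ (their Theorem 2.1). They expand $f$ by Hille's exponential formula for the translation semi-group (see Butzer and Berens (1967)), apply Taylor's formula to the resulting series, and rearrange the remainder into a Poisson expectation. The tail of that expectation is then controlled by an auxiliary convex function, and two of the four conditions serve this last step. We know of no other published proof.

The object of this paper is to prove the bound by calculus alone. We keep KM's plan of smoothing the values of $f$ on a grid and letting the mesh tend to zero, but we change the smoothing. We replace $f$ by a step function on the grid and take $r$ successive moving averages over one mesh length. The result is close to $f$, and its $r$-th derivative *equals* the $r$-th difference quotient of $f$ at the preceding grid point. No series occurs, and there is no tail to estimate.

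The smoothing device is classical. Repeated moving averages are Steklov means (see, e.g., DeVore and Lorentz (1993)). Applied to a step function they give the B-spline series of Schoenberg (1946), and the identity just described is the usual rule for differentiating such a series (see de Boor (1976)). In related work, Ditzian (1987) and Ditzian and Prymak (2014) bound moduli of smoothness by differences on discrete meshes. Our contribution is to observe that this device yields KM's theorem directly, with its exact constant. None of the results just cited is assumed below.

Section 2 states the results and Section 3 proves them. Section 4 returns to the examples and shows that the restriction on the bandwidth is needed.

## 2. Main results

For $\eta\ne0$ write $\Delta_\eta f(y)=\eta^{-1}\{f(y+\eta)-f(y)\}$, and let $\Delta_\eta^r$ be the $r$-th iterate of $\Delta_\eta$. Put $A_\eta=\{k\eta:k=0,1,2,\dots\}$ and

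$$
M_r(x,h,\eta)=\max\{|\Delta_\eta^rf(x+\tau)|:\ \tau\in A_\eta,\ |\tau|<h\},
$$

$$
D_r^+(x,h)=\liminf_{\eta\downarrow0}M_r(x,h,\eta),\qquad D_r^-(x,h)=\liminf_{\eta\uparrow0}M_r(x,h,\eta). \tag{2.1}
$$

We also write

$$
a_1=\int_0^1K_0^2(t)\,dt,\qquad a_2=\int_0^1tK_0^2(t)\,dt,\qquad a_3=\int_0^1t^r|K_0(t)|\,dt .
$$

Upper bounds are allowed to be infinite, with $0\cdot\infty=0$.

We next recall KM's hypotheses. Given $\epsilon,\delta>0$ and $a>1$, let $\alpha(\tau,\theta)=a^{1+\tau}-a^{1+\theta}[1+(\tau-\theta)\log a]$ and

$$
C_r^+(x)=\liminf_{\eta\downarrow0}\ \sup_{0<\theta<\epsilon}\ \sup_{\tau\in A_\eta,\,|\tau-\theta|<\delta}|\Delta_\eta^rf(x+\tau)|, \tag{2.2}
$$

$$
T_r^+(x)=\limsup_{\eta\downarrow0}\ \sup_{0<\theta<\epsilon}\ \sup_{\tau\in A_\eta,\,|\tau-\theta|\ge\delta}\frac{|\Delta_\eta^rf(x+\tau)|}{\alpha(\tau,\theta)}. \tag{2.3}
$$

Define $C_r^-(x)$ and $T_r^-(x)$ likewise, with $\eta\uparrow0$ and $-\epsilon<\theta<0$. KM assume that $f$ is uniformly continuous and that all four of $C_r^\pm(x)$, $T_r^\pm(x)$ are finite (their conditions (2.5)–(2.8)).

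**THEOREM 2.1.** *Let $f$ be a continuous density, and let $\hat f$ be given by (1.1), with $K_0$ integrable, vanishing off $(0,1)$ and satisfying (1.2). Then for every $x$ and every $h>0$,*

$$
|E\hat f(x)-f(x)|\le\frac{h^r}{2\,r!}\,[D_r^+(x,h)+D_r^-(x,h)]\,a_3. \tag{2.4}
$$

*In particular, for any $\epsilon,\delta>0$ and $0<h\le\epsilon+\delta$,*

$$
|E\hat f(x)-f(x)|\le\frac{h^r}{2\,r!}\,[C_r^+(x)+C_r^-(x)]\int_0^1|K_0(t)|\,t^r\,dt. \tag{2.5}
$$

**THEOREM 2.2.** *Under the hypotheses of Theorem 2.1, for every $x$ and every $h>0$,*

$$
\operatorname{Var}\hat f(x)\le\frac1{2nh}\left\{f(x)a_1+\frac12ha_2\,[D_1^+(x,h)+D_1^-(x,h)]\right\}. \tag{2.6}
$$

*The mean square error is therefore at most the square of the right side of (2.4) plus the right side of (2.6). If $h\le\epsilon+\delta$, both assertions hold with $C_1^\pm(x)$ and $C_r^\pm(x)$ in place of $D_1^\pm(x,h)$ and $D_r^\pm(x,h)$.*

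*Remark 2.1.* Inequality (2.5) is the conclusion of KM's Theorem 2.1, obtained here without the conditions on $T_r^\pm(x)$. Their statement displays no restriction on $h$. However, they assume $h=h_n\to0$ throughout, and their proof places an intermediate point $\xi\in(0,h)$ in $(0,\epsilon)$, which is justified for $h\le\epsilon$. Our range contains this one. Read as a claim about all $h>0$, inequality (2.5) is false even under all of KM's hypotheses (Example 4.1), whereas (2.4) holds for every bandwidth. In the same sense, Theorem 2.2 contains their Theorem 2.2, with the variance bound halved.

KM's uniform result, their Theorem 2.3, follows for all bandwidths.

**COROLLARY 2.1.** *Let $K_0$ be as in Theorem 2.1. Suppose that the density $f$ satisfies $f\le L_0$, is Lipschitz with constant $L_1$, and satisfies $|\Delta_\eta^rf|\le L_r$ for all $\eta\ne0$. Then for all $x$ and all $h>0$,*

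$$
|E\hat f(x)-f(x)|\le\frac{h^rL_ra_3}{r!},\qquad
E[\hat f(x)-f(x)]^2\le\left(\frac{h^rL_ra_3}{r!}\right)^2+\frac{L_0a_1+hL_1a_2}{2nh}.
$$

*The condition on $\Delta_\eta^rf$ may be replaced by the condition that $f^{(r)}$ exists everywhere and $|f^{(r)}|\le L_r$.*

## 3. Proofs of theorems

Our one tool is Taylor's formula with integral remainder, in the following form. If $\phi^{(r-1)}$ is absolutely continuous on $[0,h]$ and $|\phi^{(r)}|\le M$ almost everywhere there, then

$$
\Big|\phi(u)-\sum_{j=0}^{r-1}\frac{\phi^{(j)}(0)}{j!}u^j\Big|\le\frac{Mu^r}{r!},\qquad 0\le u\le h. \tag{3.1}
$$

**PROOF OF THEOREM 2.1.** Put $g(u)=f(x+u)$. For $\eta>0$ define

$$
s(u)=g(\eta\lfloor u/\eta\rfloor),\qquad S\phi(u)=\frac1\eta\int_u^{u+\eta}\phi(v)\,dv,\qquad g_\eta=S^rs .
$$

Each value $g_\eta(u)$ is an average of values of $g$ at points within $r\eta$ of $u$. Since $g$ is continuous, $g_\eta\to g$ uniformly on $[0,h]$ as $\eta\downarrow0$.

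The operator $S$ commutes with $\Delta_\eta$, and $(S\phi)'=\Delta_\eta\phi$ for continuous $\phi$. Hence $g_\eta^{(r-1)}=S\Delta_\eta^{r-1}s$. Being the moving average of a step function, this is continuous and piecewise linear, with slope

$$
g_\eta^{(r)}(u)=\Delta_\eta^rs(u)=\Delta_\eta^rf(x+k\eta),\qquad k\eta<u<(k+1)\eta .
$$

Thus (3.1) applies to $g_\eta$ with $M=M_r(x,h,\eta)$. Set $u=ht$ and integrate against $K_0(t)$. By (1.2), the Taylor polynomial contributes only $g_\eta(0)$, so

$$
\left|\int_0^1K_0(t)g_\eta(ht)\,dt-g_\eta(0)\right|\le\frac{h^r}{r!}\,M_r(x,h,\eta)\,a_3 .
$$

The left side converges as $\eta\downarrow0$. Taking lower limits gives

$$
\left|\int_0^1K_0(t)f(x+ht)\,dt-f(x)\right|\le\frac{h^r}{r!}\,D_r^+(x,h)\,a_3 .
$$

The same argument for $g(u)=f(x-u)$, where $|\Delta_\eta^rg(k\eta)|=|\Delta_{-\eta}^rf(x-k\eta)|$, gives this inequality with $f(x-ht)$ and $D_r^-(x,h)$. Since

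$$
E\hat f(x)=\frac12\int_0^1K_0(t)\{f(x+ht)+f(x-ht)\}\,dt,
$$

averaging the two inequalities proves (2.4).

Finally, a point $\tau\ge0$ lies at distance less than $\delta$ from some $\theta\in(0,\epsilon)$ exactly when $\tau<\epsilon+\delta$, and symmetrically for $\tau\le0$. Therefore

$$
C_r^\pm(x)=D_r^\pm(x,\epsilon+\delta)\ge D_r^\pm(x,h)\qquad(h\le\epsilon+\delta), \tag{3.2}
$$

and (2.5) follows. □

**PROOF OF THEOREM 2.2.** Let $0\le u\le h$ and $m=\lfloor u/|\eta|\rfloor$. Summing $m$ consecutive differences gives $|f(x+m\eta)-f(x)|\le uM_1(x,h,\eta)$. Taking lower limits as $\eta\downarrow0$ and as $\eta\uparrow0$, we obtain

$$
f(x\pm u)\le f(x)+uD_1^\pm(x,h). \tag{3.3}
$$

The two kernel terms belonging to one observation in (1.1) are never both nonzero. Bounding the variance of each summand by its second moment thus gives

$$
\operatorname{Var}\hat f(x)\le\frac1{4nh}\int_0^1K_0^2(t)\{f(x+ht)+f(x-ht)\}\,dt,
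$$

and (3.3) yields (2.6). The mean square error is the squared bias plus the variance. The last assertion follows from (3.2), used for the orders $1$ and $r$. □

**PROOF OF COROLLARY 2.1.** The hypotheses give $D_1^\pm(x,h)\le L_1$ and $D_r^\pm(x,h)\le L_r$ for all $x$ and $h$, so Theorems 2.1 and 2.2 apply. If $f^{(r)}$ exists everywhere, then $r$ applications of the mean value theorem show that each $\Delta_\eta^rf(y)$ is a value of $f^{(r)}$. □

## 4. Concluding remarks

We close by computing the constants in the two examples and by justifying the range of $h$ in (2.5).

*Example 1.1 (continued).* For $\tau\in A_\eta$,

$$
|\Delta_\eta^rf(\tau)|=\frac12e^{-|\tau|}\left(\frac{1-e^{-|\eta|}}{|\eta|}\right)^r .
$$

Hence $D_r^\pm(0,h)=\frac12$, and the bias at the origin is at most $h^ra_3/(2\,r!)$ in absolute value for every $h>0$.

*Example 1.2 (continued).* Let $r\ge2$. Since $f$ is linear on $[-1,0]$ and on $[0,1]$, we have $D_r^\pm(0,h)=0$ for $h<1$. By (2.4), $\hat f(0)$ is unbiased for such $h$.

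Dropping the conditions on $T_r^\pm$ matters here. Although KM treat this example, the corner at $1$ prevents their hypotheses from holding at $x=0$. Indeed, if $C_r^+(0)$ and $T_r^+(0)$ were both finite, then fixing one $\theta$ in (2.2) and (2.3) would give $D_r^+(0,1)<\infty$, because $\alpha(\cdot,\theta)$ is bounded on $[0,1]$. But for $0<\eta<1$, write $1=(m+\lambda)\eta$ with $m$ an integer and $0<\lambda\le1$. Then

$$
|\Delta_\eta^rf(m\eta)|=\lambda\eta^{1-r},\qquad|\Delta_\eta^rf((m-1)\eta)|=|1-(r-1)\lambda|\,\eta^{1-r}.
$$

One of these is at least $\eta^{1-r}/r$, so $D_r^+(0,1)=\infty$.

*Example 4.1.* Fix $\epsilon,\delta>0$ and $h>\epsilon+\delta$, and suppose that $K_0$ does not vanish almost everywhere on $J=((\epsilon+\delta)/h,\,1)$. This holds for any given kernel once $h$ is large. It holds for every $h>\epsilon+\delta$ if $K_0$ is a polynomial on $(0,1)$.

There is then an infinitely differentiable density $\psi$, with compact support in $J$, such that $\int K_0\psi\ne0$. Take $f(y)=h^{-1}\psi(y/h)$. All of KM's hypotheses hold at every point, since $|\Delta_\eta^rf|\le\sup|f^{(r)}|$ and

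$$
\alpha(\tau,\theta)=a^{1+\theta}\{a^{\tau-\theta}-1-(\tau-\theta)\log a\}
$$

is bounded away from zero for $|\theta|<\epsilon$ and $|\tau-\theta|\ge\delta$. As $f$ vanishes on a neighbourhood of $[-\epsilon-\delta,\epsilon+\delta]$, we have $C_r^\pm(0)=0$. Yet

$$
E\hat f(0)-f(0)=\frac1{2h}\int_0^1K_0(t)\psi(t)\,dt\ne0 .
$$

Thus (2.5) fails for this $h$, and the range $h\le\epsilon+\delta$ cannot in general be enlarged.
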